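\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defin}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\bK}{\mathbf K}
\newcommand{\pf}{\noindent{\bf Proof}\ }

\begin{document}
\title[Closed Forms for G/G/1 Waiting Times]{Closed Forms for G/G/1 Waiting Times with Piecewise Exponential Laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine when the Laplace transform $\psi$ of the stationary G/G/1 waiting time satisfies an algebraic differential equation, for interarrival and service laws made of finitely many atoms and exponential polynomial pieces. It does so exactly when a polynomial factorization of the kernel separates its left zeroes from its right zeroes, up to finitely many. In that case $1/\psi$ is a finite sum of exponentials with rational coefficients. Otherwise there is no such equation, even with gamma functions of linear arguments in the coefficients, and the waiting time distribution is not piecewise holonomic.

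The second alternative holds for every stable U/U/1, U/D/1 and D/U/1 queue in which waiting occurs. We also show that the transform of the gated M/M/1 queue satisfies no algebraic differential equation, and we settle the same question for queues with gamma distributed or constant times.
\end{abstract}
\subjclass{Primary 60K25; Secondary 45E10, 12H05}
\keywords{G/G/1, Wiener-Hopf Factorization, Differential Transcendence}
\maketitle

\section{The Waiting Time Transform}

Let $X$ and $Y$ be the independent interarrival and service times of a G/G/1 queue with renewal input, and set $U=Y-X$. The stationary waiting time solves
\[
W\stackrel{\mathcal L}{=}(W+U)^+ ,
\]
so only the law of $U$ matters. We always assume that $\E U<0$, that $\Pb(U>0)>0$, and that $\varphi(\theta)=\E e^{-\theta U}$ is finite near $0$. Fix $\gamma>0$ with $\varphi(-2\gamma)<1$. If $S_n$ is the random walk with step $U$, put
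\[
\log K_+(\theta)=-\sum_{n\ge1}\frac{\E[e^{-\theta S_n};S_n>0]}n,\qquad
\log K_-(\theta)=-\sum_{n\ge1}\frac{\E[e^{-\theta S_n};S_n\le0]}n .
\]
The first series is holomorphic and bounded for $\Re\theta>-2\gamma$. The second is holomorphic for $\Re\theta<0$ and bounded for $\Re\theta\le-\gamma$. By Spitzer \cite{spitzer}, the kernel $K=1-\varphi$ and the transform $\psi(\theta)=\E e^{-\theta W}$ satisfy
\begin{equation}\label{wh}
K=K_+K_-,\qquad \psi(\theta)=K_+(0)/K_+(\theta).
\end{equation}

The factorization is explicit when $X$ or $Y$ has a rational transform \cite{smith,cohen}, and when $U$ takes finitely many commensurable values. For other queues there are Pollaczek's contour integral (see \cite{acw}) and Hadamard products over the zeroes of $K$. Wenocur \cite{wenocur} obtained such products for regular bounded service times and for the gated M/M/1 queue. Kuznetsov and Peng \cite{kp} obtained them for L\'evy processes with bounded positive jumps. Wenocur evaluates his products with closed form helper functions whose zeroes approximate those of $K$. We ask when the product itself has a closed form.

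\begin{defin}
A function is {\em D-algebraic} over a differential field if it and finitely many of its derivatives satisfy a nonzero polynomial equation over that field. When no field is named it is $\C(\theta)$, or equivalently $\C$.
\end{defin}

D-algebraic functions include the elementary, Bessel, hypergeometric, Lambert, elliptic and Painlev\'e functions. They are closed under arithmetic, composition, inversion, differentiation and indefinite integration \cite{rubel}. So a function that is not D-algebraic has no finite formula in these terms.

\begin{defin}
A law is {\em piecewise exponential} if it is the sum of finitely many atoms and of a density which, on each interval of a finite partition of the line, is an exponential polynomial, that is, a linear combination of functions $t^je^{ct}$ with $c\in\C$.
\end{defin}

This class contains the constant, uniform, phase type, spline and empirical laws. It is closed under shifts, reflection, truncation, finite mixtures and convolution. Theorem \ref{main} decides the question for the whole class.

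The model for such a result is H\"older's theorem \cite{holder}: half of the zeroes of $\sin\pi\theta$ give $1/\Gamma(\theta)$, which is not D-algebraic. Classifications of this type are known for walks and for reflected Brownian motion in a quadrant \cite{dhrs,befhr}. Like H\"older's proof they rest on a difference equation, and none is available here. We know of no earlier classification for the G/G/1 queue.

\section{Closed Form Factorization Results}

Let $U$ be piecewise exponential. Integration gives a finite sum
\[
K(\theta)=\sum_{\lambda\in\Lambda}c_\lambda(\theta)e^{-\lambda\theta},\qquad
c_\lambda(\infty)=\delta_{\lambda,0}-\Pb(U=\lambda),
\]
with nonzero rational functions $c_\lambda$. Note that $0\in\Lambda$, and put $-a=\min\Lambda$ and $b=\max\Lambda$. By (\ref{wh}), $K_+$ and $K_-$ are meromorphic in the plane, with finitely many poles and at most exponential growth.

Let $\alpha_1,\dots,\alpha_r$ be a basis of the group generated by $\Lambda$. If $r=0$ then $K_\pm$ are rational and everything below is trivial, so we take $r\ge1$. Put $e(s)=(e^{-\alpha_1s},\dots,e^{-\alpha_rs})$ and call $\lambda_n=n\cdot\alpha$ the {\em frequency} of the monomial $x^n$, $n\in\mathbb Z^r$. Then
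\[
K(\theta)=\bK(e(\theta),\theta)
\]
for a unique $\bK$ in the factorial ring $\C(\theta)[x_1^{\pm1},\dots,x_r^{\pm1}]$, which we abbreviate to $\C(\theta)[x^{\pm1}]$. Define
\[
T=\{x:|x_l|=e^{\gamma\alpha_l}\ \forall l\},\qquad
T_\epsilon=\{x:|\log|x_l|-\gamma\alpha_l|<\epsilon\ \forall l\},
\]
and, with coordinatewise products, $M=Te(\C)$ and $M_\epsilon=T_\epsilon e(\C)$. By Kronecker's theorem every tail of the curve $y\mapsto e(-\gamma+iy)$ is dense in $T$. Hence $xe(\C)$ is dense in $M$ for each $x\in M$.

Our first result gives an exact helper function $f$. It comes from the almost periodic factorization \cite{bks} of $\bK$ with $\theta$ held fixed.

\begin{thm}\label{helper}
Let $U$ be piecewise exponential. For suitable $\epsilon,R>0$ there are holomorphic functions $f,g$ on $M_\epsilon\times\{R<|\theta|\le\infty\}$, and a non-vanishing holomorphic function $w$ on $\{R<|\theta|\le\infty\}$, such that
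\begin{equation}\label{rep}
\bK=fg,\qquad K_+(\theta)=w(\theta)f(e(\theta),\theta),\qquad K_-(\theta)=g(e(\theta),\theta)/w(\theta).
\end{equation}
The Laurent series $f=\sum f_n(\theta)x^n$ has $f_0=1$ and frequencies in $[0,b]$. That of $g$ has frequencies in $[-a,0]$.
\end{thm}
\pf The Laurent series with $\|\sum a_nx^n\|=\sum|a_n|\sup_{T_\epsilon}|x^n|<\infty$ form a Banach algebra. Since $\E e^{\gamma U}<1$, we may choose $\epsilon$ and $R$ so that $\|1-\bK(\cdot,\theta)\|\le\rho<1$ for $R\le|\theta|\le\infty$. Write $\log\bK=L_++L_-$, where $L_+$ collects the terms of positive frequency. Put $f=e^{L_+}$ and $g=e^{L_-}$. The identities $f=\bK e^{-L_-}$ and $g=\bK e^{-L_+}$ bound the frequencies as stated, and so both series converge on $M_\epsilon$.

Define $w=K_+/f(e(\theta),\theta)=g(e(\theta),\theta)/K_-$ for $|\theta|>R$. The first expression shows that $w$ and $1/w$ are bounded for $\Re\theta\ge-\gamma$. The second shows the same for $\Re\theta\le-\gamma$. Hence $w$ is holomorphic and non-vanishing, also at $\infty$. \qed

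\begin{cor}\label{erlang}
Write $K_+(0)/(wf)=\sum_{n,j}\beta_{nj}x^n\theta^{-j}$ and $B_n(t)=\sum_j\beta_{nj}t^j/j!$. Then $\sum_n|\beta_{nj}|\le CR^j$ and
\begin{equation}\label{cdf}
\Pb(W\le t)=\sum_{0\le\lambda_n\le t}B_n(t-\lambda_n).
\end{equation}
\end{cor}
\pf The series $1/f=e^{-L_+}$ has nonnegative frequencies and bounded norm, so the estimate is Cauchy's inequality. For real $\theta>R$ the right side of (\ref{cdf}) has Laplace transform $\psi(\theta)/\theta$. Both sides are right continuous. \qed

\medskip\noindent{\bf Remark} For the M/D/1 queue, (\ref{cdf}) is Erlang's formula.

\medskip
A set of reals is {\em locally finite} if it has finitely many points in each bounded interval. A locally finite subset of $[0,\infty)$ generates a locally finite additive semigroup.

\begin{lem}\label{finite}
If the frequencies of $f$, or those of $1/f$, form a locally finite set, then so do both, and $f$ and $g$ are Laurent polynomials in $x$.
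\end{lem}
\pf Replace $x$ by $xe(s)$, with $s>0$ so large that $\|f-1\|<1$ and $\|1/f-1\|<1$. The geometric series shows that the frequencies of each of $f$ and $1/f$ lie in the semigroup generated by those of the other. So $f$ and $g=\bK/f$ have locally finite sets of frequencies, and these sets are bounded. \qed

\medskip
Below, {\em piecewise} refers to the open intervals of a partition $0=t_0<t_1<\cdots$ with $t_i\to\infty$. A {\em holonomic} function is an analytic solution of a nontrivial linear differential equation with polynomial coefficients.

\begin{thm}\label{main}
Let $U$ be piecewise exponential. The following are equivalent.
\begin{enumerate}
\item[(a)] $\psi$ is D-algebraic.
\item[(b)] $\psi$ is D-algebraic over the differential field generated by all the functions $\Gamma(p\theta+q)$ with $p,q\in\C$, $p\ne0$.
\item[(c)] $1/\psi(\theta)$ is a finite sum $\sum h_n(\theta)e^{-\lambda_n\theta}$ with $h_n$ rational and $\lambda_n\ge0$.
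\item[(d)] For every irreducible factor $\mathbf Q$ of $\bK$ in $\C(\theta)[x^{\pm1}]$, the function $\mathbf Q(e(\theta),\theta)$ has only finitely many zeroes in at least one of the half planes $\Re\theta<0$ and $\Re\theta\ge0$.
\item[(e)] $\Pb(W\le t)$ is piecewise an exponential polynomial.
\item[(f)] $\Pb(W\le t)$ is piecewise holonomic.
\end{enumerate}
If $U$ has no atoms, they are also equivalent to
\begin{enumerate}
\item[(g)] $\bK=\bK_1\bK_2$ in $\C(\theta)[x^{\pm1}]$, where $\bK_1$ has nonnegative frequencies, $\bK_2$ has nonpositive frequencies, and both tend to $1$ as $\theta\to\infty$ with $x$ fixed.
\end{enumerate}
\end{thm}
\pf Clearly (c) implies (a), (a) implies (b), and (e) implies (f).

Assume (b). Propositions \ref{algebraic} and \ref{rational}, which are the core of the paper, show that $f\in\C(\theta)[x^{\pm1}]$. By Lemma \ref{finite} the same holds for $g=\bK/f$. By (\ref{rep}), $w$ is meromorphic on the sphere and hence rational. This gives (c).

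Each irreducible factor of $\bK$ divides $f$ or $g$. By (\ref{rep}), $f(e(\theta),\theta)$ has finitely many zeroes in $\Re\theta\ge0$, and $g(e(\theta),\theta)$ has finitely many in $\Re\theta<0$. The cofactors have finitely many poles, so (d) holds. The series $1/(wf)$ has rational coefficients and a locally finite set of frequencies, so (\ref{cdf}) gives (e). If $U$ has no atoms then $f(x,\infty)=g(x,\infty)=1$, which gives (g).

Assume (g). Then $\bK_1(e(\theta),\theta)\to1$ as $\theta\to\infty$ in the closed right half plane, and $\bK_2(e(\theta),\theta)\to1$ in the left one. So (d) holds.

Assume (d). Grouping factors gives $K=K_1K_2$, where $K_1$ and $K_2$ are elementary and have finitely many zeroes in $\Re\theta\ge0$ and in $\Re\theta<0$ respectively. Then $K_+/K_1=K_2/K_-$ has finitely many zeroes and poles, and is a quotient of entire functions of exponential type. By Hadamard's theorem it is a rational function times an exponential. So (a) holds.

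Finally assume (f), and let $J$ be one of the open intervals. We claim that $B_n=0$ whenever $\lambda_n\in J$. If not, take the least $j$ such that $\beta_{nj}\ne0$ for some $\lambda_n\in J$. On $J$ the series (\ref{cdf}) may be differentiated $j$ times term by term, with locally uniform convergence. The result has a jump $\beta_{nj}$ at $\lambda_n$, a contradiction.

By Lemma \ref{finite}, $f$ is therefore a polynomial divisor of $\bK$ over the field of meromorphic germs at $\infty$. As $f_0=1$, its coefficients are algebraic over $\C(\theta)$. On the first interval $\Pb(W\le t)=B_0(t)$. So $\beta_{0j}/j!$ satisfies a linear recurrence with polynomial coefficients, and hence so does $\beta_{0j}$. Thus $K_+(0)/w=\sum\beta_{0j}\theta^{-j}$ is holonomic, and (\ref{rep}) gives (a). \qed

\medskip
The next result applies to some laws that are not piecewise exponential. Let $\mathcal F_\pm$ be the differential field generated over $\C(\theta)$ by the germ of $K_\pm$ at $-\gamma$.

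\begin{thm}\label{hyper}
Suppose that $\varphi'/\varphi$ is rational. If $\varphi$ is transcendental over one of the fields $\mathcal F_\pm$ and does not belong to the other, then $\psi$ is not D-algebraic.
\end{thm}
\pf Each of $K_\pm$ is D-algebraic if the other is. So by symmetry we may assume that $\varphi$ is transcendental over $\mathcal F_+$ and $\varphi\notin\mathcal F_-$.

The field $\mathcal F_-(\varphi)=\mathcal F_+(\varphi)$ has a differential automorphism $\tau$ over $\mathcal F_-$ with $\tau\varphi=\zeta\varphi$ for a constant $\zeta\ne0,1$. This is clear if $\varphi$ is transcendental over $\mathcal F_-$. If it has degree $m\ge2$, then its norm has the same logarithmic derivative as $\varphi^m$. So $\varphi^m\in\mathcal F_-$, and we take $\zeta=e^{2\pi i/m}$.

Now $\tau K_+=K_+(1-\zeta\varphi)/(1-\varphi)$. Apply Lemma \ref{galois} with $\mathcal F=\mathcal F_+$ and $k=\mathcal C=\C(\theta)$. \qed

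\section{Examples}

\begin{example}
U/U/1, U/D/1, D/U/1 and finitely valued times
\end{example}
Let $U=U_0+U_1$ with independent summands. Here $U_0$ is a finite sum of independent variables, each finitely valued or with a compactly supported step density. The term $U_1$ is a finite, possibly empty, signed sum of independent exponential variables. We show:

\smallskip
{\em If $U_0\ge0$ or $U_0\le0$ almost surely, then $\psi$ is D-algebraic. Otherwise $\psi$ is D-algebraic only when $U$ takes finitely many values, all commensurable.}
\smallskip

We have $\bK=1-G(x)/p(\theta)$, where $p$ is a monic polynomial and $G\in\C[x^{\pm1}]$. The extreme frequencies of $G$ are the endpoints of the range of $U_0$.

If $p=1$, then $U$ is finitely valued and takes both signs. When its values are commensurable, $\bK$ splits into linear factors with constant coefficients and (d) holds. When they are not, Proposition \ref{atoms} applies.

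Let $\deg p\ge1$, so that $U$ has no atoms. If $U_0$ has one sign, (g) holds with one factor equal to $1$. Suppose that $U_0$ takes both signs and that (g) holds. By Gauss's lemma $p-G=Q_1Q_2$, where the $Q_i\in\C[x^{\pm1}][\theta]$ are monic in $\theta$ and have the frequencies of $\bK_i$. As $s\to+\infty$ the polynomial $Q_1(e(s),\cdot)$ converges, so its roots stay bounded. But $|G(e(s))|\to\infty$, so every root of $p-G(e(s))$ tends to infinity. Hence $Q_1=1$. Letting $s\to-\infty$ gives $Q_2=1$, a contradiction.

Thus all the conditions of Theorem \ref{main} fail for every stable U/U/1, U/D/1 and D/U/1 queue in which waiting occurs. In particular these queues have no analogue of the piecewise formulas known for M/D/1 and M/U/1 \cite{finch}.

\begin{example}
A solvable D/G/1 queue
\end{example}
The criterion cannot be reduced to the rational and lattice cases. One can build a law from prescribed factors, as in Vigon \cite{vigon}. Let $0<p<1$ and $X=1$, and let $Y$ have density $1-pt$ on $(0,1)$ and $p(t-1)$ on $(1,2)$. Then
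\[
K(\theta)=\Big(1-p\,\frac{1-e^{-\theta}}\theta\Big)\Big(1-\frac{e^\theta-1}\theta\Big),
\]
so (g) holds.

\begin{example}
Gated M/Cox/1
\end{example}
For the gated queue of \cite{wenocur}, $\varphi(\theta)=\exp(\theta-\lambda+\lambda B(\theta))$. Here $\lambda$ is the arrival rate and $B$ is the nonconstant rational transform of one service time. The elements of $\mathcal F_-$ are meromorphic in $\Re\theta<0$, where $\varphi$ has an essential singularity. So $\varphi\notin\mathcal F_-$.

The identity $K_+=K/K_-$ shows that $K_+$ is bounded in a half plane $\Im\theta>C$. There $\varphi$ decays exponentially along leftward horizontal rays. By Lemma \ref{decay}, $\varphi$ is transcendental over $\mathcal F_+$. Theorem \ref{hyper} shows that {\em $\psi$ is not D-algebraic}. This includes the gated M/M/1 queue.

\begin{example}
Gamma distributed times
\end{example}
Let $Y$ and $X$ be gamma distributed with shapes $p$ and $q$, so that $\varphi=(1+\theta/\mu)^{-p}(1-\theta/\lambda)^{-q}$. {\em Then $\psi$ is D-algebraic if and only if $p$ is an integer, or $q$ is an integer, or both are rational.}

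If $p$ or $q$ is an integer, then $K_+$ or $K_-$ is meromorphic on the sphere and hence rational. If both are rational, the algebraic function $K'/K$ is annihilated by a linear differential operator $\mathcal D\ne0$ with polynomial coefficients. Then $\mathcal D(K_+'/K_+)=-\mathcal D(K_-'/K_-)$ is entire and of polynomial growth. It is therefore a polynomial, and $K_+$ is D-algebraic.

In the remaining cases we may suppose by symmetry that $q$ is irrational and $p$ is not an integer. Then $\varphi$ has infinitely many branches around $\lambda$, so it is transcendental over $\mathcal F_+$. It branches at $-\mu$, so it is not in $\mathcal F_-$. Theorem \ref{hyper} applies.

{\em If one time is a positive constant and the other is gamma distributed, then $\psi$ is D-algebraic if and only if the shape is an integer.} For an integer shape one factor is rational. Otherwise, for constant $X$, the argument for the gated queue applies with a branch point in place of the essential singularity. For constant $Y$, exchange left and right.

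\begin{example}
The Gaussian random walk
\end{example}
If $U$ is normal with negative mean, $\varphi$ decays like $e^{-c(\Im\theta)^2}$ on vertical lines. By Lemma \ref{decay} it is transcendental over both $\mathcal F_+$ and $\mathcal F_-$. So {\em the transform of the maximum of the Gaussian random walk is not D-algebraic}.

\section{Transform Asymptotics and Differential Equations}

In this section, in Corollary \ref{taylor} and in Section \ref{contSection}, $U$ is piecewise exponential and condition (b) holds. The plan is as follows. A differential equation for $K_+$ also holds for the deformations of $K_+$ obtained by rescaling the exponentials in (\ref{rep}). Solutions of the equation that are close to $K_+$ can be continued wherever $K_+$ is a regular solution. So $f$ continues in $\theta$, and this forces it to be algebraic. Finally, any branching of $f$ would produce too many solutions.

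We first put the coefficients in a convenient form. Only finitely many functions $\Gamma(p_i\theta+q_i)$ occur in (b). Choose $\phi\in(0,\pi)$ with $\Re(p_ie^{i\phi})\ne0$ for all $i$. By the reflection formula we may assume that these numbers are positive. Let $\mathcal C$ be the ring generated over $\C[\theta]$ by the functions $(\log\Gamma)''(p_i\theta+q_i)$ and their derivatives. Its elements are meromorphic in the plane. Each $\Gamma(p_i\theta+q_i)$ is D-algebraic over $\mathcal C$, and hence so are $K_+$ and $K_-$.

For small $\eta>0$, let $\mathcal A$ be the differential ring of functions that are holomorphic far out in the sector $|\arg\theta-\phi|<\pi/2+\eta$ and have there an asymptotic Laurent expansion in $1/\theta$ of Gevrey order one. It contains the germs meromorphic at $\infty$, and by Stirling's series it contains $\mathcal C$. The opening of the sector exceeds $\pi$. So by Watson's theorem \cite{balser}, an element of $\mathcal A$ with zero expansion is zero. The ray $\theta=-\gamma+iy$, $y\to+\infty$, eventually lies in the sector.

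\begin{lem}\label{decouple}
Let $G$ be a finite sum of terms $A(\theta)H(x,\theta)$, where $A\in\mathcal A[\theta^{1/m}]$ and $H$ is holomorphic on $T_\epsilon\times\{R<|\theta|\le\infty\}$. If $G(e(\theta),\theta)=0$ far out on the ray, then $G=0$. In particular the coordinates of $e(\theta)$ are algebraically independent over $\mathcal A[\theta^{1/m}]$.
\end{lem}
\pf The function $G$ has an expansion $\sum_jG_j(x)\theta^{-j/m}$, uniform on $T$. The first nonzero $G_j$ would tend to zero along $e(-\gamma+iy)$, which is impossible by density. So each Laurent coefficient of $G$ is an element of $\mathcal A[\theta^{1/m}]$ with zero expansion. Separating the exponents modulo $1$ and using Watson's theorem, we see that it is zero. \qed

\medskip
Set
\[
\Phi=wf,\qquad\Psi=g/w,\qquad D=\partial_\theta-\sum_l\alpha_lx_l\,\partial/\partial x_l .
\]
The operator $D$ is differentiation along the curves $\theta\mapsto(ce(\theta),\theta)$. Lemma \ref{decouple}, applied to $G=P(\Phi,D\Phi,\dots,D^N\Phi)$, gives the following.

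\begin{cor}\label{deform}
If $P$ has coefficients in $\mathcal C$ and $P(K_+,\dots,K_+^{(N)})=0$, then $P(\Phi,\dots,D^N\Phi)=0$. Hence for each $c\in M_\epsilon$ the function $\theta\mapsto\Phi(ce(\theta),\theta)$ solves the same equation on $|\theta|>R$. The same holds for $K_-$ and $\Psi$.
\end{cor}

We always choose an equation $P$ of least order $N$, and then of least degree in $y^{(N)}$. Its {\em separant} $\partial P/\partial y^{(N)}$ then does not vanish identically on the given solution.

\section{Analysis of the Atoms}

At $\theta=\infty$ only the atoms of $U$ remain in $\bK$. They need a separate argument.

\begin{prop}\label{atoms}
Let $\mu$ be a positive measure of finite support with $\int e^{\gamma t}\mu(dt)<1$. Suppose it has atoms $\lambda'>0>\lambda''$ whose ratio is irrational. Then
\[
y(s)=\exp\Big(-\sum_{n\ge1}\frac1n\int_{(0,\infty)}e^{-st}\mu^{*n}(dt)\Big)
\]
is not D-algebraic.
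\end{prop}
\pf {\em Tilting to zero drift.} Choose an additive real function $v$, on the group generated by the atoms, with $v(\lambda')=v(\lambda'')=1$. The function
\[
m(t,s)=\sum_\lambda\mu\{\lambda\}e^{tv(\lambda)-s\lambda}
\]
is convex. Its minimum over real $s$ is attained and is continuous in $t$. That minimum is less than $1$ at $t=0$ and tends to infinity as $t\to+\infty$. So there are $t_*>0$ and $s_*$ at which $m=1$ and $\partial_sm=0$.

Thus $\nu\{\lambda\}=\mu\{\lambda\}e^{t_*v(\lambda)-s_*\lambda}$ is a probability law with mean zero and variance $\sigma^2>0$. The number $d=\int v\,d\nu=\partial_tm(t_*,s_*)$ is positive, because convexity gives $1>m(0,-\gamma)\ge1-t_*d$. Let $Z_n$ be the random walk with step law $\nu$. For small $\delta\ge0$ and $\Re s>0$ put
\begin{equation}\label{ydelta}
y_\delta(s)=\exp\Big(-\sum_{n\ge1}\frac1n\E[e^{-\delta v(Z_n)-sZ_n};Z_n>0]\Big).
\end{equation}
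This is the series for $y$ with each $e^{-\lambda s}$ multiplied by the character $\chi_\delta(\lambda)=e^{(t_*-\delta)v(\lambda)-s_*\lambda}$.

\smallskip
{\em Asymptotics.} We claim that for real $s>0$,
\begin{equation}\label{abel}
\sum_{n\ge1}e^{-\beta n}\E[e^{-sZ_n};Z_n>0]\sim\frac1{\sigma s\sqrt{2\beta}}\qquad(\beta\downarrow0).
\end{equation}
Let $h$ be continuous and integrable, with compactly supported Fourier transform $\hat h$. Let $\hat\nu$ be the characteristic function of $\nu$. Then
\[
\sum_{n\ge0}e^{-\beta n}\E h(Z_n)=\frac1{2\pi}\int\frac{\hat h(\xi)\,d\xi}{1-e^{-\beta}\hat\nu(\xi)} .
\]
By irrationality $\hat\nu(\xi)\ne1$ for $\xi\ne0$. So the denominator has modulus at least $c(\beta+\xi^2)$ on the support of $\hat h$. Substituting $\xi=\sqrt\beta\,\xi'$, we find that $\sqrt\beta$ times the sum tends to $(\sigma\sqrt2)^{-1}\int h$. An integrable function of bounded variation lies between two such $h$ with arbitrarily close integrals \cite{vaaler}. Applying this to $e^{-sz}1_{z>0}$ proves (\ref{abel}).

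The walk $v(Z_n)$ has bounded steps of mean $d$. For fixed $\eta\in(0,d)$ the event $|v(Z_n)/n-d|>\eta$ has exponentially small probability. For small $\delta$, these events make a summable contribution, uniform in $\delta$ and $s$, to the series in (\ref{ydelta}) and to its $\delta$-derivative. Off them, $v(Z_n)$ lies between $(d-\eta)n$ and $(d+\eta)n$.

Integrating (\ref{abel}) in $\beta$ now shows that (\ref{ydelta}) converges absolutely for $\Re s>0$, also when $\delta=0$, and that $y_\delta\to y_0$ locally uniformly. Using (\ref{abel}) with $\beta=\delta(d\pm\eta)$, and then letting $\eta\to0$, we get
\begin{equation}\label{pinch}
\sqrt\delta\,\partial_\delta\log y_\delta(s)
=\sqrt\delta\sum_{n\ge1}\E\Big[\frac{v(Z_n)}ne^{-\delta v(Z_n)-sZ_n};Z_n>0\Big]
\longrightarrow\frac{\sqrt{d/2}}{\sigma s}
\end{equation}
for real $s>0$. The same estimates bound the left side locally uniformly in $\Re s>0$. By Vitali's theorem the convergence is locally uniform there.

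\smallskip
{\em The contradiction.} Let $Q$ be a differential polynomial with constant coefficients. Then $Q[y]=\sum q_\lambda e^{-\lambda s}$ and $Q[y_\delta]=\sum q_\lambda\chi_\delta(\lambda)e^{-\lambda s}$, with absolute convergence. The coefficients of such a series are mean values along a vertical half line. So $Q[y_\delta]$ vanishes identically if and only if $Q[y]$ does.

Suppose $y$ satisfies a minimal equation $P$ of order $N$ with constant coefficients, and put $P_l=\partial P/\partial y^{(l)}$. Then $P[y_\delta]=0$ for all small $\delta$, while $P_N[y_0]\ne0$. Differentiate in $\delta$, multiply by $\sqrt\delta$, and use (\ref{pinch}). This gives
\[
0=\sum_{l=0}^NP_l[y_0]\,(y_0/s)^{(l)}=\sum_{j=0}^NA_j(s)s^{-1-j}.
\]
The $A_j$ are absolutely convergent exponential series, and $A_N=(-1)^NN!\,y_0P_N[y_0]\ne0$. The first nonzero $A_j$ must tend to zero as $s\to1+i\infty$. Then all its coefficients vanish, a contradiction. \qed

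\begin{cor}\label{taylor}
Under (b), each Taylor coefficient of $f$ at $\theta=\infty$ is a Laurent polynomial in $x$.
\end{cor}
\pf Divide the equation of Corollary \ref{deform} by a power of $\theta$, so that its coefficients have finite limits along the ray, not all zero. Let $\theta\to\infty$ with $x$ fixed. The $\theta$-derivatives of $\Phi$ tend to zero, so $f(e(s),\infty)$ is D-algebraic in $s$. This is the function $y$ of Proposition \ref{atoms}, with $\mu$ the atomic part of the law of $U$.

It follows that the atoms of $U$ are all nonnegative, or all nonpositive, or all commensurable. In each case they generate a locally finite semigroup. That semigroup, with $0$ adjoined, contains the frequencies of $\log\bK(x,\infty)$ and of $1/\bK(x,\infty)$.

For $j\ge1$ the coefficient of $\theta^{-j}$ in $\log\bK$ is a Laurent polynomial times $\bK(x,\infty)^{-j}$. So every Taylor coefficient of $L_+$ has a locally finite set of positive frequencies. Hence every Taylor coefficient of $f=e^{L_+}$ has a locally finite set of frequencies. These lie in $[0,b]$, so they are finite in number. \qed

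\section{Continuation of the Helper Function}\label{contSection}

Choose minimal equations over $\mathcal C$ for $K_+$ and for $K_-$. Let $\Sigma$ consist of the poles of $K_\pm$, the poles of the coefficients of these equations, the zeroes of their separants evaluated on $K_\pm$, and the zeroes and poles of the $c_\lambda$. This is a closed discrete subset of $\C$. Fix $\theta_0\notin\Sigma$ with $|\theta_0|>R$.

\begin{lem}\label{continue}
The functions $\Phi$ and $\Psi$ continue analytically in $\theta$ along every path from $\theta_0$ in $\C\setminus\Sigma$. Each element of the continuation is holomorphic on a set $M_{\epsilon'}\times\Delta$, where $\Delta$ is a disc and $\epsilon'>0$ may depend on the path. Every branch satisfies
\begin{equation}\label{branch}
\Phi\Psi=\bK,\qquad\Phi(e(\theta),\theta)=K_+(\theta).
\end{equation}
On every branch, $\Phi$ has frequencies in $[0,b]$ and its constant term $\Phi_0(\theta)$ is not identically zero.
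\end{lem}
\pf Differentiate the equation for $K_+$ once and divide by the separant. This expresses $y^{(N+1)}$ as a function of $\theta,y,\dots,y^{(N)}$. That function is holomorphic near the jet of $K_+$ at every point of the path.

By Corollary \ref{deform}, $Y(c,\theta)=\Phi(ce(\theta),\theta)$ solves this equation near $\theta_0$ when $c$ is near $\mathbf 1=(1,\dots,1)$. Also $Y(\mathbf 1,\theta)=K_+(\theta)$. Solutions depend holomorphically on their initial values. So there are a neighborhood $V$ of $\mathbf 1$ and a chain of discs $\Delta_i$ covering the path such that $Y$ continues to each $V\times\Delta_i$.

Lemma \ref{spread}, applied to one disc after another, extends $Y$ to $M_{\epsilon'}\times\Delta_i$. Put $\Phi(x,\theta)=Y(xe(-\theta),\theta)$. We treat $\Psi$ in the same way. The Laurent coefficients continue analytically along with the functions, so the remaining assertions follow from the identity theorem. \qed

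\begin{lem}\label{branches}
The function $\Phi$ has only finitely many branches at $\theta_0$.
\end{lem}
\pf Let $Z$ be the hypersurface $\bK=0$ over a small disc about $\theta_0$, and put $Z_0=Z\cap(M\times\{\theta_0\})$. On $Te(s)$ a single monomial of $\bK$ dominates as $s\to\pm\infty$, uniformly for $\theta$ near $\theta_0$. Hence $Z_0$ is compact. For the same reason, any neighborhood of $Z_0$ contains $Z\cap(M\times\{\theta\})$ for all $\theta$ close to $\theta_0$.

The normalization $\tilde Z\to Z$ is a finite map, and its points correspond to the irreducible local components of $Z$ \cite{gr}. The preimage $\tilde Z_0$ of $Z_0$ is a compact real analytic set. Such a set is locally connected \cite{loj}, so it has finitely many connected components.

By (\ref{branch}) each branch of $\Phi$ divides $\bK$ near $Z_0$. Its order of vanishing along the local components of $Z$ is a locally constant function on $\tilde Z_0$, bounded by that of $\bK$. There are only finitely many such functions. So it suffices to show that two branches $\Phi$ and $\tilde\Phi$ with the same function coincide.

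Their ratio is holomorphic and non-vanishing near $Z_0$. For $\theta$ near $\theta_0$, the function $s\mapsto\Phi(e(s),\theta)/\tilde\Phi(e(s),\theta)$ is therefore entire and has no zeroes. It is a quotient of functions of exponential type, so it equals $Ce^{\kappa s}$. As $s\to+\infty$ it tends to $\Phi_0(\theta)/\tilde\Phi_0(\theta)$, which is finite and nonzero for all but isolated $\theta$. Hence $\kappa=0$. Taking $s=\theta$ in (\ref{branch}) gives $C=1$. Since $e(\C)$ is dense in $M$, we conclude that $\Phi=\tilde\Phi$. \qed

\begin{prop}\label{algebraic}
Under (b), $f$ is a Laurent polynomial in $x$ whose coefficients are algebraic functions of $\theta$.
\end{prop}
\pf By Lemma \ref{branches}, $\Phi$ is single valued on a connected covering $\mathcal X$ of $\C\setminus\Sigma$ with a finite number $m$ of sheets. Let $k$ be the field of meromorphic functions on $\mathcal X$ that are algebraic over $\C(\theta)$. Each of them has degree at most $m$, so $k$ is a finite extension of $\C(\theta)$.

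At each $\theta_*\in\Sigma\cup\{\infty\}$ take a local parameter $z$ and write
\[
\bK(e(s),\theta)=z^\nu\big(K_*(s)+O(z)\big),
\]
where $K_*$ is a nonzero exponential sum. Choose a real $s_0$ that is not a zero of any of these countably many sums. Put
\[
h_s=\Phi(e(s_0+s),\cdot)/\Phi(e(s_0),\cdot).
\]
This is a meromorphic function on $\mathcal X$. Its poles lie over the zeroes of the nonzero rational function $\bK(e(s_0),\cdot)$.

We estimate $h_s$ for real $s$ and for $\theta\notin\Sigma$ near $\theta_*$. The function $\zeta\mapsto z^{-\nu}\bK(e(s_0+\zeta),\theta)$ is bounded by $Ce^{(a+b)|\zeta|}$, and it is bounded away from zero on a fixed disc about $0$. By Jensen's formula its zeroes $\zeta_j$ satisfy $\sum|\zeta_j|^{-2}\le C$, uniformly in $\theta$. Comparing its extreme terms with the others gives
\[
|\Re\zeta_j|\le\ell(\theta):=C\log\big(2+\max_{\lambda,\lambda'}|c_\lambda(\theta)/c_{\lambda'}(\theta)|\big).
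\]

On any branch, $\zeta\mapsto\Phi(e(s_0+\zeta),\theta)$ is entire of exponential type at most $b$ and is bounded on the imaginary axis. Its zeroes are among the $\zeta_j$. By Cartwright's factorization theorem \cite[Lectures 17, 18]{levin}, it is its value at $0$ times $e^{\kappa\zeta}\lim_{\rho\to\infty}\prod_{|\zeta_j|<\rho}(1-\zeta/\zeta_j)$. Here $\kappa\in[-b,b]$ and the product runs over its own zeroes. For real $s$ we have $|1-s/\zeta_j|^2=1+(s^2-2s\Re\zeta_j)|\zeta_j|^{-2}$. Therefore
\begin{equation}\label{growth}
\log|h_s|\le b|s|+\tfrac12\big(s^2+2|s|\ell(\theta)\big)\sum_j|\zeta_j|^{-2}.
\end{equation}

So $h_s$ grows at most like a power of $1/|z|$ near $\theta_*$. It is bounded there unless $\theta_*$ is $\infty$ or is a zero or pole of some $c_\lambda$. The symmetric functions of its $m$ values are therefore rational, with poles in a finite set independent of $s$. Thus for each real $s$, $h_s$ belongs to $k$ and has its poles in a fixed finite set of places.

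Such elements of $k$ form a countable union of finite dimensional spaces. One of these spaces, $\mathcal V$, contains $h_s$ for uncountably many real $s$. Membership in $\mathcal V$ is expressed by linear relations among values at points of $\mathcal X$. By the identity theorem these relations hold for all complex $s$. By density they hold for $\Phi(x,\cdot)/\Phi(e(s_0),\cdot)$ with $x\in T$. By integration over $T$ they hold for each Laurent coefficient of this function.

Dividing by the constant term, we find that all the $f_n$ lie in one finite dimensional subspace of $k$. In particular they are algebraic, and the nonzero ones vanish to bounded order at $\theta=\infty$. By Corollary \ref{taylor}, only finitely many $f_n$ vanish there to less than any given order. So only finitely many $f_n$ are nonzero. \qed

\begin{prop}\label{rational}
Under (b), the coefficients of $f$ are rational.
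\end{prop}
\pf We work with germs at a point far out on the ray $-\gamma+iy$. Let $k$ now be the field generated over $\C(\theta)$ by all the conjugates of the $f_n$. Let $\mathcal F$ be the differential field generated by $k$, $\mathcal C$ and $w$. Algebraic functions have convergent Puiseux expansions at $\infty$. So Lemma \ref{decouple} shows that the coordinates of $e(\theta)$ are algebraically independent over $\mathcal F$.

Suppose that some $f_n$ is not rational. Then continuation along some loop, which avoids the branch points of $k$, replaces $f$ by a different polynomial $\tilde f$. The field $\mathcal F(e(\theta))$ is the differential field generated by $k$, $\mathcal C$, $K_+$ and $e(\theta)$. The last three are single valued in the plane. So continuation along the loop is a differential automorphism $\tau$ of this field, which fixes them and preserves $k$. By (\ref{rep}),
\[
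\tau w=w\,h(e(\theta)),\qquad h=f/\tilde f\in k(x).
\]
Both $f$ and $\tilde f$ have least frequency $0$ and constant term $1$. As they differ, $h$ is not a monomial. By Lemma \ref{galois}, $w$ is not D-algebraic over $\mathcal C$.

But $w=K_+/f(e(\theta),\theta)$. The numerator is D-algebraic over $\mathcal C$, and by Proposition \ref{algebraic} so is the denominator. This is a contradiction. \qed

\section{Auxiliary Results from Complex Analysis and Algebra}

The first lemma is a version of Hartogs' argument on separate analyticity.

\begin{lem}\label{spread}
Let $\Delta'\subset\Delta$ be discs, and let $V\subset M_\epsilon$ be a connected open neighborhood of $\mathbf 1$. Let $Y$ be holomorphic on $(V\times\Delta)\cup(M_\epsilon\times\Delta')$. Then for some $\epsilon'>0$ there is a holomorphic function on $M_{\epsilon'}\times\Delta$ that agrees with $Y$ on $M_{\epsilon'}\times\Delta'$ and near $\{\mathbf 1\}\times\Delta$.
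\end{lem}
\pf Choose a ball $V'$ about $\mathbf 1$ and $\delta>0$ such that $V'e(\{|s|\le\delta\})$ is relatively compact in $V$. Expand
\[
Y(ce(s),\theta)=\sum_ja_j(c,\theta)s^j,\qquad c\in V',\ \theta\in\Delta .
\]
For $\theta$ in a compact subset of $\Delta$ we have $|a_j|\le C\delta^{-j}$. For $\theta$ in a closed disc inside $\Delta'$ we have $|a_j|\le C_\rho\rho^{-j}$ for every $\rho$, because $M_\epsilon$ is invariant under $e(\C)$. The two constants theorem in $\theta$ gives
\[
|a_j|\le C'_\rho(\rho^{\omega}\delta^{1-\omega})^{-j}\qquad(\rho>\delta)
\]
on any compact subset of $\Delta$, with $\omega>0$ independent of $\rho$. So the series converges locally uniformly on $V'\times\Delta\times\C$.

If $ce(s)=c'e(s')$, the two corresponding sums agree for $\theta\in\Delta'$, and hence for all $\theta\in\Delta$. We obtain a holomorphic function on $V'e(\C)\times\Delta$. The open set $V'e(\C)$ contains $M$, since each orbit in $M$ is dense and so meets $V'$. By compactness of $T$ it contains some $T_{\epsilon'}$, and by invariance it contains $M_{\epsilon'}$. \qed

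\medskip
The next lemma takes the place of a difference equation. The device of rescaling exponentials is familiar from Ostrowski's work on Dirichlet series \cite{ostrowski} and from Ramis's exponential torus \cite{vdps}.

\begin{lem}\label{galois}
Let $\mathcal F$ be a differential field of meromorphic germs, with differential subfields $k$ and $\mathcal C$ containing $\C$, and let $0\ne w\in\mathcal F$. Let $E=(E_1,\dots,E_r)$ be germs that are algebraically independent over $\mathcal F$, with $\omega_l=E_l'/E_l\in k$. Let $\tau:\mathcal F\to\mathcal F(E)$ be an embedding of differential fields that fixes $\mathcal C$ and the $\omega_l$ and maps $k$ onto $k$. Suppose
\[
\tau w=w\,h(E),
\]
where $h\in k(x)$ is not of the form $cx^n$ with $c\in k$. Then $w$ is not D-algebraic over $\mathcal C$.
\end{lem}
\pf Let $x^{(1)},x^{(2)},\dots$ be $r$-tuples of indeterminates, and put $\mathcal F_j=\mathcal F(x^{(1)},\dots,x^{(j)})$. Extend the derivation, written $D$, by $Dx_l^{(i)}=\omega_lx_l^{(i)}$. There is a differential embedding $\mathcal F_j\to\mathcal F_{j+1}$ that fixes $x^{(1)},\dots,x^{(j)}$: apply $\tau$ to $\mathcal F$, and then replace $E$ by $x^{(j+1)}$. The composite of the first $N+1$ of these maps fixes $\mathcal C$ and sends $w$ to
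\[
y=w\prod_{i=1}^{N+1}h_i(x^{(i)}),\qquad h_i=\tau^{N+1-i}h .
\]
Here $\tau$ acts on the coefficients of $h$. It suffices to prove that $y,Dy,\dots,D^Ny$ are algebraically independent over $\mathcal C$.

Each $h_i$ contains, with nonzero exponent, an irreducible polynomial $\pi_i\in k[x^{(i)}]$ that has at least two terms. Choose a variable $x_l^{(i)}$ that occurs in $\pi_i$, and put $\partial_i=x_l^{(i)}\partial/\partial x_l^{(i)}$. This derivation kills $\mathcal F$ and commutes with $D$. Since $\pi_i$ does not divide $\partial_i\pi_i$, the function $u_i=\partial_iy/y\in k(x^{(i)})$ has a simple pole along $\pi_i$.

Moreover $\pi_i$ does not divide $D\pi_i$. If it did, a comparison of degrees would give $D\pi_i=c\pi_i$ with $c\in k$. Two different terms of $\pi_i(E)$ would then have the same logarithmic derivative, and so a constant ratio. This contradicts the independence of $E$. Hence $D^ju_i$ has a pole of order exactly $j+1$ along $\pi_i$.

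It follows by induction on $i$ that the Wronskian of $u_1,\dots,u_i$ is nonzero. Indeed, expand it along the last column. The minors do not involve $x^{(i)}$, and the minor of $D^{i-1}u_i$ is the preceding Wronskian. So that term has a higher pole along $\pi_i$ than the others. Therefore
\[
\det(\partial_iD^jy)_{1\le i\le N+1,\ 0\le j\le N}=\operatorname{Wr}(yu_1,\dots,yu_{N+1})=y^{N+1}\operatorname{Wr}(u_1,\dots,u_{N+1})\ne0 .
\]
The Jacobian criterion gives the required independence. \qed

\begin{lem}\label{decay}
Let $u$ and $\varphi$ be holomorphic in an open half plane $\Pi$, with $u$ bounded and $\varphi\not\equiv0$. Suppose $\varphi$ decays at least exponentially along a ray in $\Pi$ parallel to its edge. Then $\varphi$ is transcendental over the differential field generated by $\theta$ and $u$.
\end{lem}
\pf Otherwise $\sum_jA_j\varphi^j=0$, where the $A_j$ are polynomials in $\theta,u,u',\dots$ and $A_0\not\equiv0$. By Cauchy's estimates the $A_j$ have polynomial growth in the smaller closed half plane whose edge contains the ray. So $A_0$ decays exponentially along the ray. But a nonzero holomorphic function of polynomial growth in a half plane has a convergent logarithmic integral $\int\log|A_0|\,(1+t^2)^{-1}dt$ along the edge. This is a contradiction. \qed

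\section{Conclusions and Remaining Challenges}

For piecewise exponential laws, the G/G/1 transform is D-algebraic only when the Wiener-Hopf factorization can be done by factoring a polynomial, up to a rational multiplier. In that case the transform is elementary. For the U/D/1, U/U/1 and gated M/M/1 queues, the infinite products of \cite{wenocur} cannot be replaced by any D-algebraic expression.

The results have limits. They do not exclude definite integrals that depend on $\theta$, such as Pollaczek's, or infinite series such as (\ref{cdf}). They concern functions of $\theta$ or $t$, and say nothing about the arithmetic nature of a single number such as the mean wait. Gamma functions are allowed as coefficients only in Theorem \ref{main}, and only with linear arguments.

The main remaining challenge is a classification for laws with piecewise holonomic densities, such as general beta, truncated normal and Pareto laws. The expansions of the kernel at infinity may then diverge or involve fractional powers, and Theorem \ref{helper} does not apply as it stands. The gamma example shows that D-algebraic transforms given by integrals must be allowed for in that class.

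\end{document}
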